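# A biobjective label-setting algorithm below the sorting barrier in sparse networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a directed network with $n$ nodes, $m$ arcs and non-negative real costs, the biobjective Dijkstra algorithm solves the one-to-all Biobjective Shortest Path (BSP) problem in $O(N\log n+mN_{\max})$ time. Here $N$ is the total number of non-dominated points and $N_{\max}$ is the largest number at one node. We give a deterministic algorithm that only adds and compares costs and runs in $O(mN_{\max}\sqrt{\log n\log\log n}+m\log n)$ time. A second version runs in $O(mN_{\max}\log^{3/4}n\,(\log\log n)^{1/4})$ time. In networks of bounded degree, $mN_{\max}$ can be replaced by $N$, so the problem is solved in $o(N\log n)$ time for every value of $N$. The gain is confined to sparse networks, and the space used is $O(mN_{\max}+m\log n)$.

*Keywords:* Network optimization; Biobjective shortest paths; Label-setting methods; Comparison-addition model

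## 1. Introduction

When each arc of a directed network has two costs, there is usually no path that is best for both. The one-to-all *biobjective shortest path* (BSP) problem asks, for every node $i$, for the $N_i$ non-dominated cost pairs of the paths from an origin to $i$, with one path for each pair. These numbers can be exponential in the number of nodes (Hansen, 1980). Running times are therefore expressed in terms of $N=\sum_iN_i$ and $N_{\max}=\max_iN_i$.

The label-setting methods of Hansen (1980) and Martins (1984) extract labels from a priority queue in lexicographic order. Sedeño-Noda and Colebrook (2019) keep one label per node in the queue and obtain the BDijkstra algorithm, which takes $O(N\log n+mN_{\max})$ time and $O(N+m+n)$ space. It has been extended to more objectives (Maristany de las Casas, Sedeño-Noda, & Borndörfer, 2021) and accelerated for one destination (Maristany de las Casas, Kraus, Sedeño-Noda, & Borndörfer, 2023). Sanders and Mandow (2013) make many labels permanent in parallel. When the costs are integers that fit in a machine word, the queue of Thorup (2004) lowers the first term to $N\log\log n$. For real costs, we know of no improvement on the term $N\log n$.

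For one objective, this *sorting barrier* was broken in directed networks by Duan, Mao, Mao, Shu, and Yin (2025), with time $O(m\log^{2/3}n)$. Duan, Mao, Shu, and Yin (2026) reach $O(m\sqrt{\log n\log\log n})$ in sparse networks, and Grishin and Zabokritskiy (2026) lower the exponent of $\log\log n$ to $1/4$. Chen, Chung, Chen, and Chen (2026) extend the method to hyperpaths. These algorithms rely on searches that visit a small number $k$ of nodes and write one tentative value at each. That step fails with two objectives. A search over $k$ nodes can produce exponentially many incomparable labels, all of which may later turn out to be dominated. Even deciding whether the search improves a given node within a given bound is a knapsack problem.

This paper overcomes that obstacle. Let

$$M=\sum_{(i,j)\in A}(N_i+N_j)\le 2mN_{\max}.$$

For non-negative real costs, we solve the one-to-all BSP problem deterministically in time

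$$O\Big(\min\Big\{M\sqrt{\log n\log\log n}+m\log n,\;\;M\log^{3/4}n\,(\log\log n)^{1/4}\Big\}\Big).\tag{1}$$

In networks of bounded degree, such as grids, $M=O(N)$ and (1) is always $o(N\log n)$. For $m=O(n)$, the worst-case bound $O(nN_{\max}\log n)$ of BDijkstra is improved for every $N_{\max}$. It becomes $O(nN_{\max}\sqrt{\log n\log\log n})$ once $N_{\max}\ge\sqrt{\log n}$. We obtain no gain in dense networks, and our space bound $O(M+m\log n)$ is weaker than that of BDijkstra.

We take the overall design from Duan et al. (2025, 2026): nested ranges of keys, unsorted blocks, bounded searches that form a forest, and the charging of reinsertions to arcs of that forest. The main new ingredients are a way to defer labels without ever extending a dominated one, and two searches that avoid the exponential growth described above. Deferral resembles lookahead in distributed simulation (Chandy & Misra, 1979). Ordering distances only up to the length of the arcs that leave a set of nodes is an idea used by Thorup (1999) and Pettie (2004).

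Section 2 states the problem and some basic facts on labels. Section 3 gives the algorithm and analyzes it for an unspecified local search. Sections 4 and 5 supply the two searches and prove (1). Section 6 closes with open questions.

## 2. The biobjective shortest path problem

Let $G=(V,A)$ be a directed network with $n$ nodes, $m$ arcs and origin $s$. Each arc $e$ has real costs $(c^1_e,c^2_e)$, and the costs of a path are the sums over its arcs. A path may repeat nodes unless it is called simple.

**Assumption 1.** The costs are non-negative, there are no loops or parallel arcs, and every node is reachable from $s$.

**Assumption 2.** Real numbers (the costs, the constants 0 and 1, and their sums) are only added and compared, at unit cost. Indices and pointers are handled by a word RAM with $\Theta(\log M)$-bit words.

A difference of reals is stored as a pair, so subtraction also takes constant time. Logarithms are binary and $\lambda=\log\log n$. We suppose that $n$ exceeds a suitable constant, since BDijkstra handles the other cases. We use two published tools. The median of $p$ elements can be found in $O(p)$ time (Blum, Floyd, Pratt, Rivest, & Tarjan, 1973). Also, $p$ word-size integers can be sorted deterministically in $O(p\log\log p)$ time and linear space (Han, 2004).

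**Definition 1.** A cost pair *dominates* a different pair if it is no larger in either component. A path from $s$ to $i$ is *efficient*, and its cost pair is a *non-dominated point* of $i$, if no path from $s$ to $i$ has a pair that dominates it.

We first apply the usual degree reduction (Frederickson, 1985). Each node is replaced by one copy per incident arc, and the copies, if there are several, are joined in a directed cycle of zero cost. Every copy of $i$ has the same non-dominated points as $i$. Hence the new network has $M$ non-dominated points in total. It has $\mu\le3m$ arcs, which we number from 1. Each node meets at most three arcs, of which at most two enter it and at most two leave it. From now on we work in this network.

Give each arc the weight $w_e=(c^1_e,c^2_e,1)$. Vectors are compared in the lexicographic order $\prec$, so $w_e\succ0$. A *label* $\pi$ represents a path from $s$ to a node $\operatorname{end}(\pi)$. Its weight is $v(\pi)$, whose first two entries are the costs $d^1(\pi)$ and $d^2(\pi)$. Its *key* is $\kappa(\pi)=(v(\pi),e)$, where $e$ is the number of its last arc, or 0 for the empty path. A *bound* $B$ is either $\infty$ or a pair formed by a vector $v(B)$ and an integer. Keys and bounds are also compared lexicographically.

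Each node $i$ has a threshold $y_i$, initially $\infty$. A label $\pi$ ending at $i$ is *resolved* as follows. If $d^2(\pi)\ge y_i$, it is discarded. Otherwise it becomes *permanent*, we set $y_i=d^2(\pi)$, and we create its extension along each arc leaving $i$. A label that has been created but not resolved is *pending*.

The *reference process* starts from the empty path and always resolves a pending label of smallest key. Let $T$ be the set of all labels it creates. The *descendants* of $\pi\in T$ are $\pi$ itself and the labels of $T$ obtained from it by repeated extension.

**Proposition 1.**

*(a) The set $T$ is finite, its keys are distinct, and permanent labels represent simple paths.*

*(b) For $\pi\in T$ and any path $P$ from $\operatorname{end}(\pi)$ to a node $u$, some permanent label $\sigma$ ending at $u$ satisfies $v(\sigma)\preceq v(\pi)+w(P)$ and $d^2(\sigma)\le d^2(\pi)+c^2(P)$.*

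*(c) The permanent labels at a node list its non-dominated points once each, in lexicographic order. Hence $|T|\le2M+1$.*

**Proof.** Extension increases the key, so labels are resolved in key order. A label that revisits a node is discarded because the costs are non-negative. Labels with the same last arc extend different permanent labels of one node, so they differ in $d^2$. This proves (a).

For (b) with $P$ empty, take $\pi$ or the permanent label that caused it to be discarded. For longer paths use induction: extend the label already found along the next arc and apply the empty case.

Along the permanent labels of a node, $d^2$ strictly decreases, and therefore $d^1$ strictly increases. Thus none dominates another. By (b) applied to the empty label, every path is matched or dominated by one of them. This proves (c). □

Our algorithm resolves the same labels in a different order. A resolution is *legal* if all labels of $T$ with the same end node and a smaller key have already been resolved. If all resolutions are legal, induction shows that each label meets the same threshold as in the reference process. Only labels of $T$ are then created, and

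$$d^2(\sigma)<y_{\operatorname{end}(\sigma)}\quad\text{for every permanent }\sigma\in T\text{ that is not yet resolved.}\tag{2}$$

Moreover, the pending labels with last arc $e$ are created and resolved in key order. We keep them in a first-in first-out list, the *queue* of $e$.

**Lemma 1.** *Suppose that all resolutions so far are legal, and that all labels of $T$ ending at $u$ with key below a bound $\theta$ are resolved. Let $\pi\in T$, let $P$ be a path from $\operatorname{end}(\pi)$ to $u$ with $d^2(\pi)+c^2(P)<y_u$, and let $e=(u,j)$ be an arc. Then some $\rho\in T$ ending at $j$ satisfies*

$$\theta\preceq\kappa(\rho)\preceq\big(v(\pi)+w(P)+w_e,\;e\big).$$

**Proof.** The label $\sigma$ of Proposition 1(b) has $d^2(\sigma)<y_u$. It is therefore unresolved, and so $\kappa(\sigma)\succeq\theta$. Let $\rho$ be its extension along $e$. □

## 3. Deferring labels in a label-setting method

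Fix an integer $k$ with $2\le k\le\sqrt{\log n}$. The algorithm distinguishes two kinds of labels within a range of keys. A label whose descendants stay within fewer than $k$ nodes is set aside until it is needed. The other labels are gathered in groups that share the cost of being ordered.

### 3.1. Cells and the procedure Update

**Definition 2.** A *cell* consists of a label $\pi$, its *founder*, a bound $D\succ\kappa(\pi)$, its *deadline*, and a set $X$ of fewer than $k$ nodes, its *region*. Every descendant of $\pi$ with key below $D$ must end in $X$. The cell *holds* the pending descendants of $\pi$ with key below $D$.

A pending label that no cell holds is *active*. A label that becomes active is placed in a *buffer*. A bound is *safe* if it exceeds neither the key of any active label nor the deadline of any cell. The following procedure brings node $i$ up to date with respect to a safe bound $z$.

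```
Procedure Update(i, z)
While a cell whose region contains i holds a label with key ≺ z do
    Let σ be the label of smallest key held by these cells;
    Update(end(σ), κ(σ));
    Resolve σ;
```

**Lemma 2.** *If $z$ is safe and all earlier resolutions are legal, then Update$(i,z)$ terminates and performs only legal resolutions, all of labels with key below $z$. Every safe bound remains safe. At the end, all labels of $T$ ending at $i$ with key below $z$ are resolved.*

**Proof.** Only labels held by cells are resolved. An extension becomes active only if its key is at least the deadline of the cell. Hence safe bounds remain safe.

We use induction on the number of keys of $T$ below $z$. The inner call has the safe bound $\kappa(\sigma)\prec z$. It leaves $\sigma$ unresolved and makes its resolution legal. Each iteration resolves a label, so the loop ends.

Suppose that some $\rho\in T$ ending at $i$, with $\kappa(\rho)\prec z$, is still unresolved at that point. It descends from a pending label $\sigma$ with $\kappa(\sigma)\prec z$. Since $z$ is safe, $\sigma$ is held by a cell, and the deadline of that cell exceeds $\kappa(\rho)$. Its region therefore contains $i$, and the loop would not have ended. □

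A cell holds fewer than $2^k$ labels, since each extends the founder by fewer than $k$ arcs. We keep them in a binary heap. Each node also has a binary heap of the cells whose regions contain it, ordered by their smallest keys. We will ensure that a node lies in at most $k^2$ regions. Consequently, creating a cell, deleting it, or resolving one of its labels takes $O(k\lambda)$ time. A call of *Update* takes constant time apart from its resolutions.

### 3.2. Local searches and groups

Let $\theta$ be a safe bound, and let $S$ be a set of $n^{O(1)}$ active labels with keys in $[\theta,B)$. A node is *occupied* if some label of $T$ ending there has its key in $[\theta,B)$.

The procedure *Prepare*$(S,B)$ runs a *local search* from each $\pi\in S$ in turn. It uses two marks on the nodes, which are erased when it returns. A node may be *claimed*, and its *load* counts the regions created in this call that contain it. A node is *blocked* if it is claimed or has load $k$.

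A local search builds a set $X$ of occupied nodes. The first node is $\operatorname{end}(\pi)$. Each later node is added through an arc from an earlier one. *Update*$(j,\theta)$ is called whenever a node $j$ enters $X$, the first included. By Lemma 2, $y_j$ then stays fixed for the rest of *Prepare*. The search has two possible outcomes.

- It *succeeds* as soon as $|X|=k$ or the node just added is blocked. All nodes of $X$ are then claimed.
- Otherwise it *fails* and returns a bound $D\preceq B$ such that $(\pi,D,X)$ satisfies Definition 2. This cell is then created.

We say that the search has *rate* $\gamma\ge\lambda$ if a success takes $O(\gamma|X|)$ time, a failure takes $O(\gamma k)$ time, and the deadlines of one call of *Prepare* can be sorted in $O(\lambda)$ time each. Resolutions made by *Update* are counted separately.

A failed search contains no blocked node, so loads never exceed $k$. In a successful search only the last node can have been claimed before. Hence the arcs through which successful searches add nodes form a forest on the claimed nodes. Each tree has at least $k$ nodes or contains a node of load $k$.

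We cut each tree with at least $k$ nodes into node-disjoint subtrees of between $k$ and $3k$ nodes, called *pieces*. This takes linear time: root the tree at a leaf, detach subtrees bottom-up as they reach $k$ nodes, and join what is left to a neighboring piece. A smaller tree is a piece by itself.

The labels whose searches succeeded are now divided into *groups*. We sort them by last arc and by order of creation on that arc, which is an integer sorting. The list of each arc is cut into *runs* of $k$ consecutive labels, leaving fewer than $k$ over. Each run is a group. The leftover labels that end in one piece, if any, form one more group. Every group has at most $6k^2$ labels and is sorted by key.

Grouping takes $O(\lambda)$ time per label and constant time per claimed node. If $f$ searches fail, at most $f$ nodes reach load $k$. Therefore

$$\#\text{groups}\le\frac{|S|+\#\text{claimed nodes}}{k}+f.\tag{3}$$

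### 3.3. Frames. Selecting the next label

For $l\ge0$ set

$$t=\Big\lceil\frac{2\log\mu}{k}\Big\rceil,\qquad\beta_l=2^{lt},\qquad Z_l=12k^2\beta_{l+1},\qquad F_l=Z_l\lceil\log n\rceil^2 .$$

Note that $t\ge\sqrt{\log n}\ge k$, so $2^t$ grows faster than any power of $\log n$.

The algorithm keeps a safe bound $\theta$ and a stack of *frames* of levels $k,k-1,\dots$, with non-increasing bounds. A frame of level $l$ is opened with a bound $B$ and a set $S$ of at most $Z_l$ active labels with keys in $[\theta,B)$.

A frame of level 0 stores its labels in a binary heap. A frame of level $l\ge1$ calls *Prepare*$(S,B)$ and owns the resulting cells, which it keeps sorted by deadline. Cells never outlive their frame, so each node lies in at most $k^2$ regions, as required above.

The groups of such a frame are stored in unsorted *blocks*. Each block has a bound, its *separator*, and the blocks are kept in a balanced search tree by separator. A group is placed in the first block whose separator exceeds the group's smallest key. Initially there is one empty block with separator $B$, and the groups are placed one at a time. A block with more than $2\beta_l$ groups is split at the median of their smallest keys, repeatedly if necessary. The upper half keeps the separator, and its smallest key becomes the separator of the lower half.

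Frames are handled by four operations.

*Opening a top frame (level $k$).* Let $B$ be the smallest key found in position $\mu+1$ of an arc queue, or $\infty$ if no queue is that long. Let $S$ contain all pending labels with key below $B$. Then $|S|\le\mu^2\le Z_k$, and $|S|\ge\mu$ if $B$ is finite. Finding $S$ takes $O(\mu+|S|)$ time. This keeps the frames polynomial in size even when $M$ is exponential.

*Opening a subframe.* A frame of level $l\ge1$ removes its first block, with separator $B'$, even if the block is empty. The labels of that block with key below $B'$ form the set $S$ of a frame of level $l-1$ with bound $B'$. There are at most $2\beta_l\cdot6k^2=Z_{l-1}$ of them. The non-empty *remainder* of each group is placed again in the blocks of the frame of level $l$.

*Inserting a label.* A label taken from the buffer goes to the lowest frame whose bound exceeds its key. It enters the heap at level 0, and forms a group by itself at other levels. If there is no such frame, it just stays in its arc queue. Every open frame counts the insertion in all cases.

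*Aborting a frame.* The frame and all frames below it are removed, and all of them are said to be aborted. For each of their cells, we call *Update*$(i,\theta)$ on every node $i$ of the region, move the labels still held to the buffer, and delete the cell. The labels stored in the heap and blocks of these frames become one-label groups. They form a new first block of the frame above, whose separator is the bound of the highest removed frame. If there is no frame above, they just stay in their arc queues.

### 3.4. Basic scheme of the algorithm, correctness and theoretical complexity

```
Deferred Label-Setting (DLS) Algorithm
Set θ to the key of the empty path, and resolve that label;
Repeatedly execute the first step that applies:
(1) If the buffer is not empty, insert one of its labels. Then abort the
    highest frame, if any, whose count has reached F_l (l is its level).
(2) If no frame is open, stop if no label is pending, and otherwise
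    open a top frame.
    // Below, Φ is the lowest open frame.
(3) If Φ has a block, open a subframe.
    // Below, z is the smallest key stored in Φ, or its bound if there is none.
(4) If the smallest deadline D of a cell satisfies D ⪯ z, call Update(i, D)
    for each node i of its region and delete the cell.
(5) If Φ stores a label, remove the label π with key z,
    call Update(end(π), z) and resolve π.
(6) Complete Φ: set θ to its bound and remove Φ.
```

**Invariant 1.** Between steps the following hold.

(a) The bound $\theta$ is safe and exceeds no separator and no bound of an open frame.

(b) An active label outside the buffer is stored in the lowest frame whose bound exceeds its key, if there is such a frame.

(c) If a frame of positive level has blocks, its last separator equals its bound. If it has none, its bound equals $\theta$ or the bound of its open subframe.

Parts (a) and (c) guarantee that a suitable block exists whenever a group is placed. Before proving correctness, we bound the number of insertions.

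**Lemma 3.** *The number $I$ of insertions is at most $2|T|$. The sets $S$ of all aborted frames have total size at most $I/\log n$.*

**Proof.** Consider any initial part of the execution in which all resolutions are legal. Frames of one level have disjoint lifetimes, so at most $I/F_l$ aborts are triggered at level $l$. Each removes frames whose sets have total size at most $Z_0+\dots+Z_l\le2Z_l$. The sum over all levels is at most $2(k+1)I/\log^2n\le I/\log n$.

A label returns to the buffer only as the founder of a cell of an aborted frame, because the other labels of a cell have never been active. Hence $I\le|T|+I/\log n$, which gives $I\le2|T|$. □

**Theorem 1.** *With any local search as specified in Section 3.2, the DLS algorithm terminates and solves the one-to-all BSP problem.*

**Proof.** We show by induction on the steps that Invariant 1 holds and that all resolutions are legal.

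Parts (b) and (c) are preserved by the definitions of the four operations. In particular, all labels of a frame with key below its first separator lie in its first block. New separators and finite top bounds are keys of active labels, so they are at least $\theta$. A new deadline exceeds the key of its founder, which was active. An abort releases only labels with key at least $\theta$, by Lemma 2. Thus steps (1)–(3) preserve (a). They resolve labels only through *Update* with the safe bound $\theta$.

In steps (4)–(6) the buffer is empty, so by (b) every active label has key at least $z$.

In step (4), $D$ is therefore safe, and Lemma 2 shows that the cell is empty when it is deleted.

In steps (5) and (6) all deadlines exceed $z$, so $z$ is safe. In step (5), Lemma 2 makes the resolution of $\pi$ legal, and its extensions have keys above $z\succeq\theta$. In step (6), the new value $\theta=z$ is safe and exceeds no remaining separator or frame bound. The completed frame owns no cell, since its deadlines were at most its bound.

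By Lemma 3 there are finitely many insertions and aborts. Hence a frame receives finitely many groups and opens finitely many subframes. By induction on the level, every frame is eventually completed or aborted. A completed top frame has resolved its non-empty set $S$, so the algorithm stops. No label is pending then, so all of $T$ has been resolved and Proposition 1(c) applies.

It remains to return to the original network. For each original node and each of its non-dominated points, keep the permanent label of smallest key that has this point at a copy of the node. Unless it is the empty path, its last arc is an original arc. Let it point to the kept label with the same original node and point as the label it extends. Keys decrease along these pointers, so they describe a path with the right costs. The path is simple, because two points of one node on it would be comparable and hence equal. All copies list their points in the same order, so this takes $O(M)$ time. □

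The *window* of a completed frame $\Phi$ is $[\theta_0,B)$, where $\theta_0$ is the value of $\theta$ at its opening and $B$ is its bound. Let $T_\Phi$ be the number of keys of $T$ in the window. Since $\theta$ never decreases, completed frames with disjoint lifetimes have disjoint windows. Therefore

$$\sum_{\Phi\text{ completed}}T_\Phi\le(k+1)|T|.\tag{4}$$

In a completed frame, both $|S|$ and the number of claimed nodes are at most $T_\Phi$, because claimed nodes are occupied.

**Lemma 4.** *Completed frames place at most $5|T|$ remainders in total.*

**Proof.** We define three kinds of *chains*, each ordered by key:

1. for each node, the labels of $T$ that end there;
2. for each arc, the labels of $T$ that end at either of its endpoints;
3. for each arc, the labels of $T$ that have it as last arc.

Two consecutive labels of a chain form a *link* of that chain. A label lies in at most five chains, so there are at most $5|T|$ links.

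Let $\Phi$ be a completed frame of positive level. The bounds of its completed subframes divide its window into intervals. Every separator of $\Phi$ is such a bound, because a separator survives splits and is restored after an abort. Hence a group whose labels meet $r$ intervals gives rise to at most $r-1$ remainders. Call a link *cut in $\Phi$* if its two keys lie in different intervals of this window.

To each group made by *Prepare* we assign a connected graph of links inside the window that contains its labels. For a run, take the part of the third-kind chain of its arc from its first to its last label. For the group of a piece, take the first-kind chains of its nodes and the second-kind chains of its forest arcs, restricted to the window. Each restricted chain is connected because the window is an interval. Their union is connected because the piece is connected and all its nodes are occupied.

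Different groups of $\Phi$ receive disjoint sets of links. A connected graph that meets $r$ intervals has at least $r-1$ cut links. One-label groups have no remainders. Thus $\Phi$ places no more remainders than it cuts links.

Finally, a link is cut in at most one completed frame. This is clear for frames with disjoint lifetimes. Suppose that a link is cut in $\Phi$ at the bound $B'$ of a completed subframe, and let $\Phi'$ be a completed frame opened later during the life of $\Phi$. Either $\Phi'$ is completed no later than that subframe, or it is opened after that subframe is completed. Its window accordingly lies below $B'$ or starts at or above $B'$. It cannot contain both keys of the link. □

**Lemma 5.** *If the local search has rate $\gamma$ with $k\gamma=O(\log n)$, then the DLS algorithm takes*

$$O\Big(M\Big(k\gamma+\frac{\log n}{k}\Big)\Big)$$

*time and $O(M+mk^2)$ space, apart from any preprocessing for the search.*

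**Proof.** We account for each kind of work.

*Searches and grouping.* An aborted frame spends $O(k\gamma|S|)$ time on these, which totals $O(M)$ by Lemma 3. In a completed frame, a successful search has at most one node that it does not newly claim. Successes and grouping therefore cost $O(\gamma T_\Phi)$, which totals $O(k\gamma M)$ by (4). The same bounds cover building the heaps of level 0. A label whose search fails in a completed frame is resolved inside its cell. There are thus at most $|T|$ such failures, costing $O(k\gamma M)$.

*Cells.* By the preceding count and Lemma 3, $O(M)$ cells are created. Handling them and resolving their labels costs $O(k\lambda M)$.

*Placing groups and extracting labels.* A frame of level $l$ and the frames below it store at most $Z_l+F_l\le2F_l$ labels. Every block except the first has at least $\beta_l$ groups. Hence each search tree, and each heap of level 0, has size $2^t\log^{O(1)}n$, and one operation costs $O(t)$.

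By (3) and (4), *Prepare* makes $O(M)$ groups in completed frames, and Lemma 4 bounds their remainders. An aborted frame places at most $|S|$ such groups and remainders. There are also $O(M)$ insertions and extractions. Scanning the stack in one step costs $O(k)=O(t)$. The total is $O(tM)$.

*Splits.* Aborts move at most $\sum_l(I/F_l)\,2F_l=O(kM)$ labels, so $O(kM)$ groups enter blocks altogether. A split at level $l$ lowers the sum of $\max\{0,\text{size}-\beta_l\}$ over the blocks by $\beta_l$. Adding a group raises it by at most one. There are thus $O(kM/2^t)$ splits, and those caused by adding one group cost $O(kM)$ in total. A block created at level $l$ by an abort has $\beta_l\log^{O(1)}n$ groups and needs $O(\lambda)$ rounds of splitting. These cost $O(k\lambda M)$ in total.

*Opening and closing frames.* Each top frame except the last is aborted after $F_k\ge\mu$ insertions or resolves at least $\mu$ labels. There are $O(M/\mu)$ top frames, and their visits to all $\mu$ queues cost $O(M)$. Every other frame comes from a block, which is the initial block of a frame or results from a split or an abort. The number of frames is therefore $O(k(M/\mu+kM/2^t))=O(M/\log n)$. Their remaining overhead is $O(\log n)$ each.

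Since $\lambda\le\gamma$ and $t=O(\log n/k)$, the time bound follows. Labels, groups and blocks occupy $O(M)$ space, and regions occupy $O(mk^2)$. □

## 4. An exact local search

Our first search follows the two costs exactly. Given the current set $X$, it looks for a simple path $P$ inside $X$ from $\operatorname{end}(\pi)$ to a node $u$, and an arc $e=(u,j)$ with $j\notin X$, such that

$$d^2(\pi)+c^2(P)<y_u\qquad\text{and}\qquad\big(v(\pi)+w(P)+w_e,\;e\big)\prec B.\tag{5}$$

If they exist, it adds $j$, which is occupied by Lemma 1. Otherwise it fails with deadline $B$.

This deadline satisfies Definition 2. Indeed, suppose that a descendant of $\pi$ with key below $B$ ends outside $X$, and consider the first arc on which its path from $\operatorname{end}(\pi)$ leaves $X$. The label extended along that arc is permanent and unresolved. By Proposition 1(a) and (2), it gives a solution of (5).

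Testing (5) is a knapsack problem. Such problems have linear decision trees of polynomial depth (Meyer auf der Heide, 1984; Kane, Lovett, & Moran, 2019), and decision trees for tiny instances can be precomputed (Pettie & Ramachandran, 2002). We need a version that counts additions and receives its numbers one at a time. The proof uses a separation of scales in the spirit of Frank and Tardos (1987).

**Lemma 6.** *Let $r=O(\log^{1/4}n)$. After $n^{o(1)}$ preprocessing time, any $p\le r$ reals $z_1,\dots,z_p$ that arrive one at a time can be processed in $O(p^2r\log r)$ total time with the following result. After each arrival, a record of $O(r^2\log r)$ bits determines the sign of every combination of the numbers received with coefficients in $\{-1,0,1\}$.*

**Proof.** Call a vector *small* if its entries lie in $\{-1,0,1\}$. We keep a basis $b_1,b_2,\dots$ of the current coordinate space that consists of small vectors. Their signs and order are chosen so that the values $\alpha_i=b_i\cdot z$ satisfy $\alpha_1\ge\alpha_2\ge\dots\ge0$. When a number arrives, we pad the basis with zeros and add the new unit vector or its negative.

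Let $R=r\cdot r!$ and $q=\lceil\log(4rR^2)\rceil=O(r\log r)$. The record contains the basis, the indices with $\alpha_i=0$, and each ratio $\alpha_{i+1}/\alpha_i$ with $\alpha_i>0$, rounded down to $q$ binary digits. One ratio is computed by long division with $O(q)$ doublings, subtractions and comparisons.

By Cramer's rule, if a small vector is a combination of independent small vectors, each coefficient has absolute value at most $r!$. These absolute values thus sum to at most $R$.

Let $h=\sum_ja_jb_j$ be a non-zero small vector, and let $i$ be the first index with $a_i\ne0$. If $\alpha_i=0$, then $h\cdot z=0$. Otherwise, products of the recorded ratios, with zero used when $\alpha_j=0$, give each $\alpha_j/\alpha_i$ for $j\ge i$ with error at most $r2^{-q}$. The record therefore yields an estimate of $h\cdot z/\alpha_i$ with error at most $1/(4R)$. If the estimate exceeds $1/(4R)$ in absolute value, it has the correct sign. If not, we call $h$ *undecided*, and then

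$$|h\cdot z|\le\frac{\alpha_i}{2R}.$$

While some $h$ is undecided, we replace $b_i$ by $\pm h$ and restore the order. The result is again a basis. A table indexed by the record supplies $h$ and $i$, or reports that no vector is undecided. The record fits in a word, and the table is built by enumeration in $2^{O(r^2\log r)}=n^{o(1)}$ time. An exchange or an arrival needs one new value, one insertion in the order and at most three new ratios. It takes $O(r\log r)$ time.

To count the exchanges, let $\Delta(x)$ be the dimension of the span of the small vectors $g\in\mathbb R^p$ with $|g\cdot z|\le x$. Here $z$ is the final list of numbers. In an exchange, $b_i$ does not lie in this span for $x=|h\cdot z|$. Otherwise we would have $\alpha_i\le R\,|h\cdot z|\le\alpha_i/2$, although $\alpha_i>0$. Hence $\Delta(|h\cdot z|)<\Delta(\alpha_i)$. The sum $\sum_i\Delta(\alpha_i)$ thus falls with every exchange, and it grows by at most $p$ with every arrival. There are at most $p^2$ exchanges. □

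**Theorem 2.** *Under Assumptions 1 and 2, the one-to-all BSP problem can be solved deterministically in $O(M\log^{3/4}n\,(\log\log n)^{1/4})$ time and $O(M+m\sqrt{\log n})$ space.*

**Proof.** Take $k=\lfloor(\log n/\lambda)^{1/4}\rfloor$. A search first gives the entries of $v(\pi)$, and of $v(B)$ if $B$ is finite, to the procedure of Lemma 6. When a node enters $X$, the search adds its threshold, if finite, and the entries of the weights of its outgoing arcs. This makes $p=O(|X|)$ numbers, with $r=O(k)$.

A further $O(k\log k)$ bits describe the arcs with tail in $X$, the role of each number, and which of the thresholds and $B$ are infinite. They also say how each arc number compares with the last entry of $B$. These bits and the record determine every test in (5). A second table of size $n^{o(1)}$, also built by enumeration, returns a suitable arc or reports that none exists.

The search takes $O(|X|^2k\log k)$ time, and all its deadlines equal $B$. Its rate is thus $\gamma=k^2\lambda$. Theorem 1 and Lemma 5 give the result. □

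## 5. Enhancement of the local search. Sorting the arcs once

The exact search is expensive because it must decide whether a path ends just below or just above $B$. We now avoid that question by following only arcs so light that $k$ of them cannot pass $B$. The second cost is then the only one that matters. In exchange, a deadline may fall before $B$, and the deadlines must be sorted. We choose them so that their order can be read from a table.

At the start we compute and rank all vectors $aw_e$ with $a\in\{0,\dots,k\}$. We sort the weights once and merge the $k+1$ lists of multiples. This takes $O(m\log n+mk\log k)=O(m\log n)$ time and $O(mk)$ space.

For a search from $\pi$, let $g=v(B)-v(\pi)\succeq0$. An arc $e$ is *short* if $kw_e\preceq g$, and *long* otherwise. If $B=\infty$, all arcs are short. The search is Dijkstra's algorithm on the second cost. As in Section 3.2, *Update* is called and the conditions for success are tested whenever a node enters $X$.

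```
Function ShortSearch(π, B)
Put end(π) in X with value d²(π);
While X has an unscanned node do
    Scan the unscanned node u of smallest value:
    If value(u) < y_u then
        For each short arc e = (u, j) do
            If j ∉ X then put j in X with value(u) + c²(e);
            Else value(j) = min{value(j), value(u) + c²(e)};
// The search has failed.
Let ω be the smallest weight of a long arc with tail in X;
If there is no such arc, or ω ≻ g, then return D = B;
Let a be the largest integer with aω ≺ g;
Return D = (v(B) − aω, 0);
```

**Lemma 7.** *ShortSearch is a local search of rate $\lambda$.*

**Proof.** We first check that the nodes of $X$ are occupied. The first node is occupied by $\pi$. Suppose that $j$ enters through $e=(u,j)$, and let $P$ be the simple path that gives the value of $u$. Together, $P$ and $e$ have at most $k-1$ arcs, all short. If $B$ is finite, then $g\succ0$ and $w(P)+w_e\prec g$. Hence the label given by Lemma 1 has its key in $[\theta,B)$.

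Now suppose that the search fails. Consider a descendant of $\pi$ obtained along short arcs only. We claim that it ends at a node of $X$ whose final value is at most its second cost. This holds for $\pi$. If it holds for a permanent descendant ending at $u$, then $\operatorname{value}(u)<y_u$ by (2). The short arcs leaving $u$ were therefore relaxed with the final value of $u$, and the claim passes to the extensions along them.

It follows that a descendant $\rho$ ending outside $X$ uses a long arc with tail in $X$. Hence

$$v(\rho)\succeq v(\pi)+\omega.$$

If there is no such arc, or if $\omega\succ g$, then $D=B$ satisfies Definition 2.

Otherwise $0\prec\omega\preceq g\prec k\omega$. The integer $a$ then exists, lies between 0 and $k-1$, and satisfies $a\omega\prec g\preceq(a+1)\omega$. Equivalently,

$$v(\pi)\prec v(B)-a\omega\preceq v(\pi)+\omega.$$

Thus $\kappa(\pi)\prec D\preceq\kappa(\rho)$ for every descendant $\rho$ ending outside $X$, and $D\preceq B$. Again Definition 2 holds.

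With a binary heap, the search costs $O(\log k)$ per node, plus $O(k)$ on failure. All searches in one call of *Prepare* share the bound $B$. Their deadlines are therefore ordered by decreasing rank of $a\omega$, with the deadline $B$ last. Sorting these integer ranks takes $O(\lambda)$ time per deadline. □

**Theorem 3.** *Under Assumptions 1 and 2, the one-to-all BSP problem can be solved deterministically in time*

$$O\Big(\min\Big\{M\sqrt{\log n\log\log n}+m\log n,\;\;M\log^{3/4}n\,(\log\log n)^{1/4}\Big\}\Big)$$

*and $O(M+m\log n)$ space. Here $M\le2mN_{\max}$, and $M=O(N)$ if the network has bounded degree.*

**Proof.** Use *ShortSearch* with $k=\lfloor\sqrt{\log n/\lambda}\rfloor$. By Theorem 1 and Lemmas 5 and 7, the problem is solved in $O(M\sqrt{\lambda\log n})$ time after the $O(m\log n)$ preprocessing, within the stated space. Run this algorithm and that of Theorem 2 in alternate steps, and stop when one finishes. The claims on $M$ follow from $M=\sum_i\deg(i)N_i$ in the original network. □

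Running BDijkstra as a third alternating process ensures that the time never exceeds $O(N\log n+mN_{\max})$ at any density.

## 6. Conclusions

A label-setting method only needs each node to receive its own labels in order. By deferring labels whose effect is local, we avoid maintaining one order over the whole network. For real costs and bounded degree, this gives $o(\log n)$ amortized time per non-dominated point. After the arcs are sorted once, the time per point is $O(\sqrt{\log n\log\log n})$, which equals the time per node of the single-objective algorithm of Duan et al. (2026). These results are asymptotic, and we make no claim about practical speed.

Three questions remain open. The first is whether the additive term $m\log n$ can be removed from the first bound of Theorem 3. The second is whether the same times can be reached in $O(N+m+n)$ space. The third is whether the term $mN_{\max}$ can be lowered in dense networks.

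## References

Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L., & Tarjan, R. E. (1973). Time bounds for selection. *Journal of Computer and System Sciences, 7*, 448–461.

Chandy, K. M., & Misra, J. (1979). Distributed simulation: A case study in design and verification of distributed programs. *IEEE Transactions on Software Engineering, 5*, 440–452.

Chen, J.-A., Chung, B.-J., Chen, K., & Chen, P.-J. (2026). Breaking the sorting barrier for shortest hyperpaths. arXiv:2612.50160.

Duan, R., Mao, J., Mao, X., Shu, X., & Yin, L. (2025). Breaking the sorting barrier for directed single-source shortest paths. In *Proceedings of the 57th ACM Symposium on Theory of Computing*.

Duan, R., Mao, X., Shu, X., & Yin, L. (2026). A faster directed single-source shortest path algorithm. arXiv:2602.07868.

Frank, A., & Tardos, É. (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica, 7*, 49–65.

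Frederickson, G. N. (1985). Data structures for on-line updating of minimum spanning trees, with applications. *SIAM Journal on Computing, 14*, 781–798.

Grishin, V., & Zabokritskiy, A. L. (2026). Improved bounds for directed SSSP in sparse and intermediate-density graphs. arXiv:2611.26453.

Han, Y. (2004). Deterministic sorting in $O(n\log\log n)$ time and linear space. *Journal of Algorithms, 50*, 96–105.

Hansen, P. (1980). Bicriterion path problems. In *Multiple criteria decision making, theory and application* (pp. 109–127). Berlin: Springer.

Kane, D. M., Lovett, S., & Moran, S. (2019). Near-optimal linear decision trees for k-SUM and related problems. *Journal of the ACM, 66*(3).

Maristany de las Casas, P., Kraus, L., Sedeño-Noda, A., & Borndörfer, R. (2023). Targeted multiobjective Dijkstra algorithm. *Networks, 82*, 277–298.

Maristany de las Casas, P., Sedeño-Noda, A., & Borndörfer, R. (2021). An improved multiobjective shortest path algorithm. *Computers and Operations Research, 135*, 105424.

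Martins, E. (1984). On a multicriteria shortest path problem. *European Journal of Operational Research, 16*, 236–245.

Meyer auf der Heide, F. (1984). A polynomial linear search algorithm for the n-dimensional knapsack problem. *Journal of the ACM, 31*, 668–676.

Pettie, S. (2004). A new approach to all-pairs shortest paths on real-weighted graphs. *Theoretical Computer Science, 312*, 47–74.

Pettie, S., & Ramachandran, V. (2002). An optimal minimum spanning tree algorithm. *Journal of the ACM, 49*, 16–34.

Sanders, P., & Mandow, L. (2013). Parallel label-setting multi-objective shortest path search. In *Proceedings of the 27th IEEE International Parallel and Distributed Processing Symposium* (pp. 215–224).

Sedeño-Noda, A., & Colebrook, M. (2019). A biobjective Dijkstra algorithm. *European Journal of Operational Research, 276*, 106–118.

Thorup, M. (1999). Undirected single-source shortest paths with positive integer weights in linear time. *Journal of the ACM, 46*, 362–394.

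Thorup, M. (2004). Integer priority queues with decrease key in constant time and the single source shortest paths problem. *Journal of Computer and System Sciences, 69*, 330–353.
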